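\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\States}{\mathit{States}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\rul}[1]{\stackrel{#1}{\hookrightarrow}}

\title{A Short Proof that Single-indexed LTL Model-Checking is Decidable for Dynamic Pushdown Networks with Nested Locks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A Dynamic Pushdown Network with locks consists of pushdown processes that create new processes and share a finite set of locks. Song and Touili stated that, for nested locks, one can decide whether some run makes every process satisfy its own LTL formula, under simple or regular valuations, and that the one-process configurations admitting such a run form an effectively regular set. We give a short proof of this theorem. We annotate each node of an execution tree with two sets of locks, and obtain a schedule from the annotation by sorting. Two fixpoint loops then reduce the problem to LTL model-checking of a single pushdown system, which is the only model-checking result we use. With $k$ locks, the overhead in running time is $2^{O(k\log k)}$. The proof also replaces the original reduction, which is unsound for infinite runs.
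\end{abstract}

\section{Introduction}

Dynamic Pushdown Networks (DPNs) \cite{BMT05} model programs with recursion and thread creation. Each thread is an instance of a pushdown system (PDS) and may start further instances. In a DPN with locks (L-DPN), the instances also share finitely many locks. Unrestricted locking makes even reachability undecidable \cite{KIG05}, so locks are required to be \emph{nested}: each instance releases them in the reverse order of acquisition.

Song and Touili \cite{ST16} considered single-indexed LTL formulas $f=\bigwedge_i f_i$. A run satisfies $f$ if every instance of the $i$-th PDS has an infinite local run that satisfies $f_i$. Their main result \cite[Theorems 5 and 6]{ST16} says that, for nested locks and simple or regular valuations, one can compute finite automata for the one-instance configurations from which such a run exists. Their argument stores in each control location an acquisition structure, made of four sets of locks and two graphs. These structures were designed for finite runs, and the reduction based on them fails for infinite ones (Section~\ref{sec:example}). Mascle, Muscholl and Walukiewicz \cite{MMW23} later treated infinite runs in a more general model. They characterize the schedulable trees by global conditions, build a tree automaton that verifies these conditions, and solve an emptiness problem for pushdown tree automata.

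We prove the result of \cite{ST16}, including regular valuations, initially held locks and the time bounds, by a more direct argument. The set of locks that have been taken for good only grows during a run, so its values form a finite chain. We guess this chain. Each instance then carries two sets: a member $S$ of the chain, which serves as its clock, and a set $K$ of locks reserved for it and its offspring. Among the locks of $S$, it may hold only those of $K$.

Two things make the proof short. First, we never have to verify that the guessed sets have their intended meaning: any guess that obeys the rules yields a schedule, obtained by sorting pieces of local runs by their clocks. So there are no dependency graphs and no separate treatment of matched acquisitions, final acquisitions and initial releases. Second, the annotation that characterizes schedulability is already the control state of the product, so no automaton has to be designed to recognize it.

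\medskip\noindent
{\bf Outline.} Section~\ref{sec:prel} fixes the model, illustrates the difficulties of infinite runs and states the result on PDSs that we use. Section~\ref{sec:main} contains the proof and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:rel} compares it with earlier work.

\section{Preliminaries}\label{sec:prel}

\subsection{Dynamic Pushdown Networks with Locks}

\begin{definition}
An \emph{L-DPN} $\MM$ consists of a set $\LL$ of $k$ locks and systems $\PP_i=(P_i,\Gamma_i,\Delta_i)$, $1\le i\le n$. The $P_i$ are disjoint finite sets of control locations, $\Gamma_i$ is a finite stack alphabet, and $\Delta_i$ is a finite set of rules
\[ p\gamma\rul{a}p'\omega'\ [\,\rhd\ p''\omega''\,]. \]
Here $p,p'\in P_i$, $\gamma\in\Gamma_i$, $\omega'\in\Gamma_i^*$, and $a$ is $\tau$, $acq(l)$ or $rel(l)$ with $l\in\LL$. The part in brackets is optional, with $p''\omega''\in P_j\times\Gamma_j^*$ for some $j$. A \emph{DPN} is an L-DPN without locks. A \emph{PDS} is a single system without locks and without $\rhd$.
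\end{definition}

As in \cite{ST16}, the pairs $p''\omega''$ that occur after $\rhd$ are called \emph{DCLICs} (dynamically created local initial configurations), and $\DD_I$ is the set of them.

\medskip\noindent
{\bf Nested lock access.} A \emph{local configuration} of $\PP_i$ is a pair $(p\omega,L)$, where $p\in P_i$, $\omega\in\Gamma_i^*$ and $L$ lists the held locks, without repetition, in order of acquisition. The action $\tau$ leaves $L$ unchanged, $acq(l)$ requires $l\notin L$ and appends $l$, and $rel(l)$ requires $l$ to be the last entry and removes it. Thus all runs considered below are nested. In set-theoretic expressions, $L$ stands for the set of its entries. If $a$ turns $L$ into $L'$, the rule above takes $(p\gamma u,L)$ to its \emph{successor} $(p'\omega'u,L')$ [and \emph{creates} $(p''\omega'',\varepsilon)$].

\medskip\noindent
{\bf Global runs.} An \emph{execution tree} is a tree labelled by local configurations in which a rule is applied at every node. The right child carries the successor. The left child, present if the rule has a $\rhd$, carries the created configuration. We write $L(v)$ for the locks held at node $v$. An \emph{instance} starts at the root or at a left child, and its \emph{local run} is the infinite path that follows right children from there.

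Let $v_1,v_2,\dots$ enumerate all the nodes, parents before children. Put $\GG_0=\{\mathrm{root}\}$, and obtain $\GG_t$ from $\GG_{t-1}$ by replacing $v_t$ with its children. Then $\GG_t$ is the global configuration at time $t$. It has one node for each instance created so far, and none of its nodes is an ancestor of another. The enumeration is a \emph{schedule} if no two nodes of the same $\GG_t$ hold a common lock, that is, if only free locks are acquired. A \emph{global run} is an execution tree that has a schedule. In a DPN, every execution tree is a global run.

\subsection{Regular Sets and Valuations}

A \emph{multi-automaton} for $\PP_i$ is a finite automaton over $\Gamma_i$ with an initial state for each pair $(p,L)\in P_i\times2^{\LL}$ (for each $p$, if there are no locks). It accepts $(p\omega,L)$ if it accepts $\omega$ from that state. The sets accepted in this way are \emph{regular}.

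A \emph{valuation} assigns to each atomic proposition a set of local configurations, ignoring the order of the held locks. It is \emph{regular} if these sets are regular. As in \cite{EKS03}, it is then given, for each $i$, by a deterministic automaton with state set $\States_i$ that reads the stack from the bottom. The propositions true at $(p\omega,L)$ are determined by $p$, the set $L$ and the state reached on $\omega$. Any finite family of regular sets can be put in this form by reversal, determinization and product. A valuation is \emph{simple} if it depends only on $p$ and $L$. This is the case $|\States_i|=1$.

\subsection{The Model-Checking Problem}

We use LTL with its usual semantics on infinite words. A \emph{single-indexed} formula is $f=\bigwedge_{i=1}^n f_i$, where each $f_i$ is an LTL formula. An execution tree satisfies $f$ if, for all $i$, the local run of every instance of $\PP_i$ satisfies $f_i$. A local configuration \emph{satisfies} $f$ if it is the root of some global run that satisfies $f$. When the initially held locks are given as a set, they may be listed in any order.

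As in \cite{ST16}, satisfaction is defined on infinite local runs. Remark~\ref{rem:finite} explains how to admit instances that stop.

\subsection{A Motivating Example}\label{sec:example}

Take one system, one lock $l$, and one stack symbol, which never changes and is omitted. Consider the rules
\[ s\rul{\tau}p\rhd q,\qquad p\rul{acq(l)}p',\qquad p'\rul{\tau}p',\qquad q\rul{acq(l)}q'. \]
Let $\MM_1$ have the additional rule $q'\rul{\tau}q'$, and let $\MM_2$ have $q'\rul{rel(l)}q$ instead. Each network has exactly one execution tree from $(s,\varepsilon)$, and this tree satisfies the formula ``eventually $l$ is held''. Neither tree has a schedule. In $\MM_1$, two instances hold $l$ forever. In $\MM_2$, one holds $l$ forever while the other needs it infinitely often.

The product of \cite[Section 3.2]{ST16} nevertheless admits both trees. In the notation of that paper, take both graphs empty and the sets $(R,U,A,X)$ as follows, where $l$ stands for $\{l\}$:
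\[
\begin{array}{c|ccccc}
 & s&p&p'&q&q'\\ \hline
\MM_1&(\emptyset,l,\emptyset,\emptyset)&(\emptyset,l,\emptyset,\emptyset)&(l,\emptyset,\emptyset,l)&(\emptyset,l,\emptyset,\emptyset)&(l,\emptyset,\emptyset,l)\\
\MM_2&(\emptyset,l,l,\emptyset)&(\emptyset,\emptyset,l,\emptyset)&(\emptyset,\emptyset,\emptyset,l)&(\emptyset,l,\emptyset,\emptyset)&(l,l,\emptyset,l)
\end{array}
\]
So the intermediate equivalence \cite[Theorem 4]{ST16} is false for that product. Theorem~\ref{thm:red} takes its place. Conditions (A4) and (A5) below are what exclude these two trees.

\subsection{LTL Model-Checking for Pushdown Systems}

Like those of \cite{ST16}, our time bounds leave out the lengths of the stack words in rules, which we treat as bounded. Correctness does not depend on this.

\begin{theorem}[\cite{BEM97,EHRS00,EKS03}]\label{thm:pds}
Let $(P,\Gamma,\Delta)$ be a PDS, $\psi$ an LTL formula, and let a regular valuation with state set $\States$ be given. A multi-automaton for the configurations from which some infinite run satisfies $\psi$ can be computed in time $O(|\Delta|\cdot2^{O(|\psi|)}\cdot|\Gamma|\cdot|\States|\cdot|P|^3)$.
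\end{theorem}

\section{Single-indexed LTL Model-Checking for L-DPNs}\label{sec:main}

We first characterize global runs by annotations. We then store the annotations in the control locations, which removes the locks. Finally, we remove thread creation.

\subsection{Annotations}

A \emph{chain} is a nonempty family $\CC$ of subsets of $\LL$ that is totally ordered by inclusion. We write $F$ for its largest member.

\begin{definition}
Suppose each node $v$ of an execution tree is given sets $S(v)\in\CC$ and $K(v)\subseteq\LL$. Call $v$ \emph{calm} if $L(v)\subseteq S(v)$, and \emph{late} if $S(v)=F$. These sets form a \emph{$\CC$-annotation} if:
\begin{description}
\item[(A1)] $L(v)\cap S(v)\subseteq K(v)$ for every $v$;
\item[(A2)] the $K$-sets of the children of $v$ are disjoint subsets of $K(v)$;
\item[(A3)] the children of $v$ have the same $S$-set, which contains $S(v)$ and equals $S(v)$ unless $v$ is calm;
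\item[(A4)] every local run has infinitely many calm nodes;
\item[(A5)] all but finitely many nodes are late.
\end{description}
\end{definition}

Intuitively, the locks of $S(v)$ are no longer shared. A calm instance holds no shared lock, so it can safely wait while others run. Note that left children are calm, since they hold no lock. By (A3), descendants of late nodes are late.

\begin{lemma}\label{lem:ann}
An execution tree has a schedule iff it has a $\CC$-annotation for some chain $\CC$.
\end{lemma}

\begin{proof}
($\Leftarrow$) Cut every local run just before each of its calm nodes. By (A4), the resulting \emph{blocks} are finite. By (A3), all children of the nodes of a block $B$ have the same $S$-set, which we call $S(B)$. Sort the blocks by $S(B)$, then by the depth of their first node, breaking ties arbitrarily. List the nodes block by block, each block in its own order. We show that this is a schedule.

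Each block has finitely many predecessors, because finitely many blocks have $S(B)\ne F$ by (A5), and finitely many start at each depth. So the list is an enumeration of all the nodes. If the first node $v$ of $B$ has its parent in $B'$, then $S(B')=S(v)\subseteq S(B)$ and $B'$ starts at a smaller depth. So parents precede children.

Let $t\ge1$ and let $B$ be the block of $v_t$. Every $w\in\GG_t$ has its parent in $B$ or in an earlier block, so $S(w)\subseteq S(B)$. If $w$ is not calm, its block has been started and is not finished. Then $w$ is the next node of $B$, and $S(w)=S(B)$. Hence $\GG_t$ has at most one node that is not calm, and every $w\in\GG_t$, calm or not, satisfies
\[ L(w)\cap S(B)\;=\;L(w)\cap S(w)\;\subseteq\;K(w) \]
by (A1). Suppose two nodes of $\GG_t$ hold a lock $l$. One of them is calm, so $l\in S(B)$, and therefore $l$ is in both $K$-sets. But neither node is an ancestor of the other, so their $K$-sets are disjoint by (A2), a contradiction.

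\smallskip
($\Rightarrow$) Fix a schedule. Let $F_t$ be the set of locks $l$ such that a single instance, the \emph{owner} of $l$, holds $l$ at all times $t'\ge t$. A lock has at most one owner. The sets $F_0\subseteq F_1\subseteq\cdots$ form a chain $\CC$, and $F_N=F$ for some $N$. Let $b(v)$ be the first time $t$ with $v\in\GG_t$.

Let $K(v)$ be the set of locks whose owner has a node in the subtree rooted at $v$. Define $S$ from the root down. Call $v$ \emph{fresh} if it is the root or its parent is calm. Put $S(v)=F_{b(v)}$ if $v$ is fresh, and otherwise let $v$ inherit the $S$-set of its parent. By induction, $S(v)\subseteq F_{b(v)}$ for all $v$.

This inclusion gives (A3), since siblings appear at the same time and after their parent. It also gives (A1): a lock of $L(v)\cap S(v)$ is held at time $b(v)$ both by its owner and by the instance of $v$, so these coincide. (A2) holds because no instance meets the subtrees of two siblings.

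For (A4), let $v$ be fresh. Among the nodes of its local run from $v$ on, choose $u$ with the shortest list of locks. Lists change only at their end, so $L(u)$ is a prefix of every list from $v$ on. Thus $L(u)\subseteq F_{b(v)}=S(v)\subseteq S(u)$, and $u$ is calm. Since every local run starts at a fresh or calm node, and the right child of a calm node is fresh, (A4) follows.

For (A5), note that an infinite branch either contains infinitely many left children or ends in a suffix of a local run. In both cases it has infinitely many calm nodes. So it has a fresh node $v$ with $b(v)\ge N$, and this node is late. The nodes that are not late therefore form a binary tree with no infinite branch, which is finite by K\"onig's lemma.
\qed
\end{proof}

\subsection{From L-DPN to DPN}

For a chain $\CC$, we define a DPN $\MM_\CC$. The control locations of its $i$-th system are the tuples $(p,L,S,K)$, where $p\in P_i$, $L$ is a list of distinct locks, $S\in\CC$ and $L\cap S\subseteq K\subseteq\LL$. Each rule $p\gamma\rul{a}p'\omega'\,[\rhd\,p''\omega'']$ of $\MM$ gives all the rules
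\[ (p,L,S,K)\gamma\ \hookrightarrow\ (p',L',S',K')\omega'\ \ [\,\rhd\ (p'',\varepsilon,S',K'')\omega''\,] \]
between such locations for which:
\begin{enumerate}
\item $a$ turns $L$ into $L'$;
\item $K'\subseteq K$ [and $K''\subseteq K\setminus K'$];
\item $S\subseteq S'$, with equality unless $L\subseteq S$.
\end{enumerate}
The configuration $(p,L,S,K)\omega$ satisfies the same propositions as $(p\omega,L)$, and it is \emph{late} if $S=F$. A new proposition $\ok$ holds at it iff $L\subseteq S=F$. Put
\[ f_i'=f_i\wedge\mathbf{G}\mathbf{F}\,\ok,\qquad f'=\textstyle\bigwedge_i f_i'. \]
A global run of $\MM_\CC$ is \emph{accepting} if it satisfies $f'$ and all but finitely many of its nodes are late.

\begin{theorem}\label{thm:red}
A local configuration $(p\omega,L)$ of $\MM$ satisfies $f$ iff, for some $\CC$, $S$ and $K$, the DPN $\MM_\CC$ has an accepting run from $(p,L,S,K)\omega$. There are $2^{O(k\log k)}$ chains. The $i$-th system of $\MM_\CC$ has $|P_i|\cdot2^{O(k\log k)}$ control locations and $|\Delta_i|\cdot2^{O(k\log k)}$ rules.
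\end{theorem}

\begin{proof}
By construction, the global runs of $\MM_\CC$ are the execution trees of $\MM$ equipped with sets that satisfy (A1)--(A3). Given (A5), condition (A4) says that every local run satisfies $\mathbf{GF}\,\ok$. So the accepting runs are the $\CC$-annotated execution trees that satisfy $f$, and Lemma~\ref{lem:ann} applies.

A chain has at most $k+1$ members. It is determined by giving, for each lock, the position of the first member that contains it, if any. So there are at most $(k+2)^k$ chains. There are at most $3\cdot k!$ lists $L$ and $2^k$ sets $K$, which gives the sizes.
\qed
\end{proof}

\subsection{From DPN to Pushdown Systems}

Fix $\CC$, and let $\DD$ be the set of DCLICs of $\MM_\CC$. Then $|\DD|\le(k+1)2^k|\DD_I|$. For $X\subseteq\DD$, let $\Win(X)$ be the set of configurations of $\MM_\CC$ that have a \emph{witness}: a local run that satisfies the formula $f'_i$ of its system and creates only configurations in $X$.

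The map $\Win$ is monotone. To compute $\Win(X)$, delete the rules that create a configuration outside $X$, erase the $\rhd$-part of the other rules, and apply Theorem~\ref{thm:pds} to each of the $n$ resulting PDSs.

We compute two subsets $Y\subseteq Z$ of $\DD$.
\begin{enumerate}
\item Let $X$ be the set of late elements of $\DD$. Repeat $X:=X\cap\Win(X)$ until $X$ is stable, and call the result $Y$.
\item Starting from $X=Y$, repeat $X:=X\cup(\DD\cap\Win(X))$ until $X$ is stable, and call the result $Z$.
\end{enumerate}

\begin{lemma}\label{lem:fix}
$\MM_\CC$ has an accepting run from a configuration $c$ iff $c\in\Win(Z)$.
\end{lemma}

\begin{proof}
($\Leftarrow$) Call a configuration \emph{good} if it has an accepting run. Since $Y\subseteq\Win(Y)$, we can start from any element of $Y$ and let every instance follow a witness that creates only elements of $Y$. The resulting run satisfies $f'$, and all its nodes are late because its root is. So the elements of $Y$ are good.

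It remains to show that if all elements of $X$ are good, then so is every $c\in\Win(X)$. By induction this covers $Z$, and then $\Win(Z)$. Take a witness for $c$ and attach an accepting run at each configuration it creates. The result satisfies $f'$. The witness satisfies $\mathbf{GF}\,\ok$, so it reaches a late node, whose whole subtree is late. Outside this subtree there are only finitely many nodes of the witness and finitely many attached runs, each with finitely many nodes that are not late. So $c$ is good.

($\Rightarrow$) Take an accepting run from $c$, and let $E$ be the set of labels of its late left children. Their local runs show that $E\subseteq\Win(E)$. By monotonicity, the first loop never removes an element of $E$, so $E\subseteq Z$. Hence left children labelled outside $Z$ are not late, and there are finitely many of them. If there is one, take a deepest one. Its local run creates only elements of $Z$, so its label lies in $\DD\cap\Win(Z)\subseteq Z$, a contradiction. Thus all left children are labelled in $Z$, and the local run of the root shows that $c\in\Win(Z)$.
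\qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\MM$ be an L-DPN with $k$ locks under nested lock access, let $f=\bigwedge_{i=1}^nf_i$ be a single-indexed LTL formula, and let a simple or regular valuation be given. One can compute multi-automata $\AAA_1,\dots,\AAA_n$ such that, for every $(p\omega,L)\in P_i\times\Gamma_i^*\times2^{\LL}$, the configuration $(p\omega,L)$ satisfies $f$ iff $\AAA_i$ accepts it. The computation takes time
\[ O\Big(\sum_{i=1}^n\big(|\Delta_i|\cdot2^{O(|f_i|)}\cdot|\Gamma_i|\cdot|\States_i|\cdot|P_i|^3\big)\cdot2^{O(k\log k)}\cdot(|\DD_I|+1)^2\Big), \]
where $|\States_i|=1$ for a simple valuation.
\end{theorem}

\begin{proof}
For each chain $\CC$, compute multi-automata for the set $\Win(Z)$ of $\MM_\CC$. Let $\AAA_i$ accept $(p\omega,L)$ iff one of them accepts $(p,\tilde L,S,K)\omega$ for some ordering $\tilde L$ of $L$ and some $S$ and $K$. This is a finite union of regular sets, and it is correct by Theorem~\ref{thm:red} and Lemma~\ref{lem:fix}.

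For each of the $2^{O(k\log k)}$ chains, we evaluate $\Win$ at most $2|\DD|+3$ times. By Theorems~\ref{thm:pds} and~\ref{thm:red}, one evaluation costs $2^{O(k\log k)}$ times the sum in the statement. It is followed by at most $|\DD|$ membership tests, each linear in the size of the automata just computed. Since $|\DD|\le(k+1)2^k|\DD_I|$, the bound follows.
\qed
\end{proof}

This gives Theorems 5 and 6 of \cite{ST16}. The automata there also carry sets of DCLICs, to be compared with a precomputed set; ours need no such test. The sum is the one in \cite{ST16}, where the cost of translating $f_i$ is written $2^{|f_i|}$. Our last two factors replace $2^{O(k^2)}\cdot2^{|\DD_I|}$ for simple valuations and $2^{O(k^2)}\cdot2^{|\DD_I|\cdot2^{O(k^2)}}$ for regular ones.

\begin{remark}\label{rem:finite}
Effective regularity persists if instances may stop, a finite local run being evaluated by repeating its last configuration. Add a bottom stack symbol that the valuation ignores. For each $p$, add a copy $\bar p$ with the same propositions, and the rules $p\gamma\rul{\tau}\bar p\gamma$ and $\bar p\gamma\rul{\tau}\bar p\gamma$. Then apply Theorem~\ref{thm:main}.

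One may also let an instance stop only when it has terminated or is blocked, meaning that every applicable original rule acquires a lock that is eventually held forever. For this, require in addition that $K(\mathrm{root})=F$, that $K(v)$ is the union of the $K$-sets of its children, and that $K(v)\subseteq L(v)$ for late $v$. The annotation built in Lemma~\ref{lem:ann} has these properties; the last holds because, for late $v$, all owners already hold their locks at time $b(v)$. Conversely, these properties force $F$ to be exactly the set of locks eventually held forever. Such a lock is held at a calm node, so it is in $F$. For $l\in F$, the nodes with $l\in K(v)$ form an infinite branch. Almost all of them hold $l$ and so are right children, hence one instance holds $l$ forever. It now suffices to keep a move from $p$ to $\bar p$ in $\MM_\CC$ only where every applicable original rule acquires a lock of $F$.
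\end{remark}

\section{Related work}\label{sec:rel}

{\bf DPNs and L-DPNs:} DPNs are due to Bouajjani, M\"uller-Olm and Touili \cite{BMT05}. Lammich, M\"uller-Olm and Wenner \cite{LMW09} viewed their executions as trees and solved reachability with nested locks. Song and Touili solved single-indexed LTL without locks by a greatest fixpoint over DCLICs \cite{ST13}, and \cite{ST16} relies on that result. Our first loop is this fixpoint, computed by repeated calls to Theorem~\ref{thm:pds}. The second loop is a least fixpoint that enforces (A5). The fact that a new instance does not inherit a stack is likewise exploited in the emptiness test for right-resetting pushdown tree automata of \cite{MMW23}. We claim no novelty for the method of Lemma~\ref{lem:fix}.

\medskip\noindent
{\bf Scheduling nested locks:} Acquisition histories come from Kahlon, Ivan\v{c}i\'c and Gupta \cite{KIG05}. They were applied to LTL without thread creation in \cite{KG06}, and extended to trees in \cite{LMW09}. Running completed critical sections atomically and ordering the final acquisitions are ideas from this line of work (see \cite{NML13} for an account), and our blocks and chains rest on them. Condition (A2) is a top-down form of the requirement in \cite{LMW09} that no lock is finally acquired twice. Letting each thread pass through globally guessed phases on its own is reminiscent of the reduction of Lal and Reps \cite{LR09}.

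Infinite runs are analysed by Mascle \cite{Mas22} for a fixed number of finite-state processes, and by Mascle, Muscholl and Walukiewicz \cite{MMW23} with thread creation. The latter is the closest work. It allows dynamic creation of locks and arbitrary regular tree objectives, which we do not treat, and part of its machinery serves that generality. Our (A5) plays the role of its condition that a lock held forever is operated on only finitely often.

Even for a fixed set of locks, the argument of \cite{MMW23} has two layers before the emptiness test. The first characterizes schedulability by unmatched acquisitions and an acyclic relation on locks. It builds the schedule step by step, with an invariant and a proof that no process starves \cite[Lemma 11]{MMW23}. The second lets a tree automaton guess four predicates per lock, under consistency conditions that force the guesses to be true \cite[Section 4]{MMW23}. Lemma~\ref{lem:ann} replaces both layers: its schedule is a sort, and its conditions (A1)--(A3) are themselves the locations and rules of the product.

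\begin{thebibliography}{99}

\bibitem{BEM97} A.~Bouajjani, J.~Esparza, and O.~Maler. Reachability analysis of pushdown automata: Application to model-checking. In \emph{CONCUR}, 1997.

\bibitem{BMT05} A.~Bouajjani, M.~M\"uller-Olm, and T.~Touili. Regular symbolic analysis of dynamic networks of pushdown systems. In \emph{CONCUR}, 2005.

\bibitem{EHRS00} J.~Esparza, D.~Hansel, P.~Rossmanith, and S.~Schwoon. Efficient algorithms for model checking pushdown systems. In \emph{CAV}, 2000.

\bibitem{EKS03} J.~Esparza, A.~Ku\v{c}era, and S.~Schwoon. Model checking LTL with regular valuations for pushdown systems. \emph{Information and Computation}, 186(2):355--376, 2003.

\bibitem{KG06} V.~Kahlon and A.~Gupta. An automata-theoretic approach for model checking threads for LTL properties. In \emph{LICS}, 2006.

\bibitem{KIG05} V.~Kahlon, F.~Ivan\v{c}i\'c, and A.~Gupta. Reasoning about threads communicating via locks. In \emph{CAV}, 2005.

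\bibitem{LR09} A.~Lal and T.~Reps. Reducing concurrent analysis under a context bound to sequential analysis. \emph{Formal Methods in System Design}, 35(1), 2009.

\bibitem{LMW09} P.~Lammich, M.~M\"uller-Olm, and A.~Wenner. Predecessor sets of dynamic pushdown networks with tree-regular constraints. In \emph{CAV}, 2009.

\bibitem{Mas22} C.~Mascle. Model-checking lock-sharing systems against regular constraints. arXiv:2210.07914, 2022.

\bibitem{MMW23} C.~Mascle, A.~Muscholl, and I.~Walukiewicz. Model-checking parametric lock-sharing systems against regular constraints. In \emph{CONCUR}, 2023. arXiv:2307.04925.

\bibitem{NML13} B.~Nordhoff, M.~M\"uller-Olm, and P.~Lammich. Iterable forward reachability analysis of Monitor-DPNs. arXiv:1309.5150, 2013.

\bibitem{ST13} F.~Song and T.~Touili. Model checking dynamic pushdown networks. In \emph{APLAS}, 2013.

\bibitem{ST16} F.~Song and T.~Touili. LTL model-checking for dynamic pushdown networks communicating via locks. arXiv:1611.02528, 2016.

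\end{thebibliography}
\end{document}
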